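# Noisy Free Fermion Distributions with Conserved Particle Number Are Easy to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aaronson and Grewal asked whether the distribution of a fixed number of free fermions can be learned efficiently from occupation measurements alone. Nietner proved hardness when the particle number may vary and left the conserving case open. We settle that case for imperfect detectors. At every constant rate of readout noise, every number-conserving free fermion distribution can be learned in total variation distance in polynomial time, with both a generator and an evaluator. More generally, this holds for every determinantal point process whose complex Hermitian kernel has spectrum bounded away from 0 and 1. Conservation is essential: without it, the same task requires $n^{\Omega(\log n)}$ statistical queries and is hard under a subexponential LPN assumption. The noiseless question is not resolved here.

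## 1 Introduction

This work concerns learning free fermions from snapshots in the occupation basis. If the particle number is conserved, the snapshots form a determinantal point process (DPP) with a complex Hermitian kernel. Aaronson and Grewal [AG23] learn this distribution using additional measurement bases and ask whether one basis suffices. Nietner [Nie23] embedded noisy parities into states that do not conserve the particle number. He lists the conserving case as the first open problem of that paper.

The literature on DPPs does not answer the question. The method of moments [UBMR17] recovers real kernels whose nonzero entries are bounded below, at a cost exponential in a cycle length of the kernel's graph. Maximum likelihood estimation is NP-hard [GJWX22]. Under constant readout noise, conditional probabilities are close to polynomials of logarithmic degree, so low-degree regression takes time $n^{O(\log n)}$. To our knowledge, no polynomial bound was known for general kernels at any constant noise rate.

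Complex phases are a central obstacle, as [AG23] points out. One side of a rank-one cut of the kernel can be conjugated without changing the distribution [Loe86]. Hence exponentially many kernels may agree on a subsystem and yet make different predictions once a further mode is added.

### 1.1 Our Contribution

Throughout, $n$ is the number of modes and $\epsilon$ is the error in total variation distance.

**Informal Theorem 1** (cf. Corollary 2). *At any constant readout noise, number-conserving free fermion distributions can be learned from samples in time $\mathrm{poly}(n/\epsilon)$.*

No locality, sparsity, genericity or reality of the state is assumed. The result also covers noiseless measurements of grand canonical Gibbs states with bounded single-particle energies at constant temperature. Noise alone does not explain it.

**Informal Theorem 2** (cf. Corollary 3). *Without number conservation, the same task needs $n^{\Omega(\log n)}$ statistical queries. Under a subexponential LPN assumption, no evaluator can be learned from samples in polynomial time.*

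**Corollary 1** (Separation by Symmetry). *Under that assumption, particle number conservation gives a superpolynomial speedup for learning noisy free fermion distributions with an evaluator.*

Our learner does not find a kernel. It maintains a short list of functions whose span nearly contains every entry of the Green's function, while the kernel is switched on gradually. Products of these functions improve the accuracy but lengthen the list, and a semidefinite program shortens it again.

Two facts make the shortening possible. Near a typical sample, the data determine an entry up to signs whose total weight is logarithmic (Lemma 5). Moreover, a low-degree function is an average of bounded linear images of its local restrictions (Lemma 3). Low local rank therefore implies low global rank.

## 2 Preliminaries

### 2.1 Distribution Learning

We use the model of [KMR+94]. A *generator* for $Q$ is an efficient sampler, and an *evaluator* efficiently computes $Q(x)$. A learner receives independent samples from $P$. With probability $1-\delta$ it must return a representation of some $Q$ with $d_{\rm TV}(P,Q)\le\epsilon$. A *statistical query* of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function up to $\tau$.

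### 2.2 Number-Conserving Free Fermion Distributions

Write outcomes as $x\in\{\pm1\}^n$, with $+1$ for an occupied mode. For a vector $z$, write $Z=\mathrm{diag}(z)$. A number-conserving Gaussian state with kernel $0\preceq K\preceq I$ has output distribution
$$P_A(x)=2^{-n}\det(I+XA),\qquad A=2K-I.$$
Slater determinants correspond to projections $K$. *Readout noise* of rate $p$ flips each bit independently with probability $p$. It replaces $A$ by $(1-2p)A$.

The *Green's function* is $G(z)=A(I+ZA)^{-1}$. With $g^*(z)=\overline{g(\bar z)}$, it satisfies
$$G_{ab}^*=G_{ba},\qquad \partial_lG_{ab}=-G_{al}G_{lb},\qquad G_{ll}=\partial_l\log\det(I+ZA).\tag{1}$$

**Definition 1** (Soft Samples). Let $\nu_\lambda$ mix the uniform laws on $\{\pm1\}$ and $[-1,1]$ with weights $\lambda$ and $1-\lambda$. Put $\mu_{A,\lambda}(dz)=\det(I+ZA)\,\nu_\lambda^{\otimes n}(dz)$.

Given $x\sim P_A$ and $s\in[0,1]$, draw each $z_l$ independently from $(1+sx_lz)\nu_\lambda(dz)$. Since the determinant is multi-affine, $z\sim\mu_{sA,\lambda}$. For the same reason, if $z'$ is $z\sim\mu_{A,\lambda}$ with coordinate $l$ redrawn from $\nu_\lambda$, then
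$$\mathbf E[g(z)G_{ll}(z)]=\mathbf E[z_l\,g(z')]\Big/\!\int z^2d\nu_\lambda .\tag{2}$$
Thus the diagonal of $G$ is accessible to least squares regression.

## 3 Results

Sections 3.1–3.4 treat soft samples of a kernel of small constant norm. Section 3.5 extrapolates to $P_A$, and Section 3.6 proves the lower bounds.

Until Section 3.5 we assume $\|A\|\le1/(2R)$ and $\lambda\le1/2$, and we write $\mu=\mu_{A,\lambda}$. The constant $R$ exceeds a large absolute constant $R_0$ and is fixed in Lemma 8. The letters $C,c$ denote positive constants that **do not depend on $R$**. We write $a\gg b$ when $b=a^C$ for a sufficiently large $C$. All accuracy parameters are at most $n^{-10}$ and sufficiently small. Integrals and norms are computed by discretization or sampling, to whatever inverse polynomial accuracy is required.

### 3.1 Local and Global Norms

A scalar or vector-valued function is *$B$-tame* if it is holomorphic and bounded by $B$ on $\|z\|_\infty<R$. Its Taylor polynomial of degree $k$ then has error at most $2B(r/R)^{k+1}$ on $\|z\|_\infty\le r\le R/2$. We have $\|G(z)\|\le1/R$, so the entries of $G$ are 1-tame.

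For $y\in[-1,1]^n$, let $\|g\|_{y,r}$ be the $L^2$ norm on the torus $\{|z_l-y_l|=r\text{ for all }l\}$. Its square is the sum of the squared moduli of the Taylor coefficients at $y$, weighted by $r^{2\deg}$. Let $T_y$ be the torus of radius 1, and put
$$\|g\|_y=\|g\|_{y,1},\qquad \|g\|_+^2=\mathbf E_{y\sim\mu}\|g\|_{y,800}^2 .$$
Note that $\|g^*\|_y=\|g\|_y$ and $\|g\|_\mu\le\|g\|_+$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.

A random point $y+h+\xi$ is *admissible* if $h$ is fixed, $\|h\|_\infty,\|\xi\|_\infty\le100$, and the law of $\xi$ is invariant under separate rotations of its coordinates.

**Lemma 1.** *Let $\varepsilon$ be sufficiently small.*

*(a) At an admissible point, $\mathbf E|g|^2\le e^{\|h\|_2^2}\|g\|_{y,400}^2$ for holomorphic $g$.*

*(b) If $g$ is $O(1)$-tame and $\|g\|_y\le\varepsilon$, then $\|g\|_{y,400},\|\partial_lg\|_{y,400}\le\varepsilon^c$.*

*(c) If $g,g'$ are $O(1)$-tame and $\|g\|_y,\|g'\|_y\ge\varepsilon$, then $\|gg'\|_y\ge\varepsilon^C$.*

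Part (c) is a variant of Enflo's product inequality [Enf87].

*Proof.* (a) By invariance, the left side is at most $\|g\|^2_{y+h,100}$. The claim tensorizes, so consider one variable. Write $g=g_0+g_1$ with $g_0=g(y)$, and take norms at radius 400. Cauchy–Schwarz gives $|g_1(y+h)|\le b\|g_1\|$ with $b=|h|/300$, and $|g_1|^2\le\|g_1\|^2/3$ within radius 200. Hence
$$\|g\|^2_{y+h,100}\le(|g_0|+b\|g_1\|)^2+\|g_1\|^2/3\le(1+2b^2)\|g\|^2 .$$

(b) The norm $\|g\|_{y,r}$ is log-convex in $\log r$ and bounded at $r=1600$. This bounds it at $r=800$, which controls derivatives at $r=400$.

(c) Rescale so that both functions are 1-tame, and draw $\zeta,\zeta'$ independently from $T_y$. With probability at least $\varepsilon^4/2$, both $|g(\zeta)|$ and $|g'(\zeta')|$ are at least $\varepsilon/2$. On the line $\zeta+s(\zeta'-\zeta)$, the functions $\log|g|$ and $\log|g'|$ are subharmonic and nonpositive. Their means over $|s|=3$ are therefore at least $\log(\varepsilon/2)$ and $2\log(\varepsilon/2)$. So $|gg'|^2$ has mean at least $(\varepsilon/2)^6$ on that circle. Apply (a) and (b). ∎

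We often apply (a) along random lines $z(s)$ whose points are admissible for $|s|=5$. By subharmonicity, it then also bounds $\mathbf E\max_{|s|\le4}|g(z(s))|^2$ up to a constant factor.

A *keyhole* is a radial segment from 0 to a circle $|s|=r\in[2,3]$, followed by that circle. The next lemma is a form of the classical minimum modulus theorem.

**Lemma 2.** *Let $g$ be holomorphic and bounded by 1 on $|s|\le5$, with $|g(0)|\ge\varepsilon$ and $\varepsilon\le1/2$. Then $|g|\ge\varepsilon^C$ on some keyhole. A grid search on approximate values finds one in time $\mathrm{poly}(1/\varepsilon)$.*

*Proof.* By Jensen's formula, $g$ has $O(\log(1/\varepsilon))$ zeros $a_i$ in $|s|<4$, and $\prod|a_i|\ge\varepsilon$. Remove their Blaschke product and apply Harnack's inequality. This gives $|g(s)|\ge\varepsilon^C\prod|s-a_i|$ for $|s|\le3$.

On the ray of angle $\phi$ we have $|s-a_i|\ge|a_i||\sin(\phi-\arg a_i)|$. On the circle we have $|s-a_i|\ge|r-|a_i||$. For uniform $\phi$ and $r$, both $\log|\sin(\phi-\arg a_i)|$ and $\log|r-|a_i||$ have mean at least $-C$. So a good ray and a good circle exist. A grid suffices because $g$ is $O(1)$-Lipschitz on $|s|\le3$. ∎

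For the analysis, generate $\mu$ by drawing $x\sim P_{2A}$ and then $z_l\sim\pi_{x_l}:=(1+x_lz/2)\nu_\lambda$. Each $\pi_\pm$ dominates $1/8$ times Lebesgue measure on $[-1,1]$.

**Lemma 3** (From Local to Global). *The following hold for polynomials $g$ of degree at most $k$, where $k\ge1$.*

*(a) $\|g\|_+\le C^k\|g\|_\mu$. This also holds conditionally on $x$.*

*(b) There are linear maps $\mathcal R_y:L^2(T_y)\to L^2(\mu)$ of norm at most $C^k$, independent of $g$, with $g=\mathbf E_{y\sim\mu}\mathcal R_y(g|_{T_y})$.*

*(c) $\|g\|_{L^{2D}(\mu)}\le D^{Ck}\|g\|_\mu$ whenever $D\ge2$ is a power of two.*

*Proof.* (a) Let $L^\pm_i$ be the orthonormal polynomials of $\pi_\pm$. Given $x$, expand
$$g=\sum_{|\mathbf i|\le k}g_{\mathbf i}(x)\prod_lL^{x_l}_{i_l}(z_l).$$
Comparison with Legendre polynomials gives $|L_i^\pm|\le C^i$ on $|z|\le801$. For $i\ge1$, the mean of $L_i^{x_l}$ stays zero when a uniform point of a circle around 0 is added to its argument. Terms with different supports are therefore orthogonal for $\|\cdot\|_+$. At most $2^k$ terms share a support, which proves (a).

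(b) We first treat a multilinear function $F(x)$ of degree at most $k$. Purify the Gaussian state behind $P_{2A}$ to a Fock vacuum $\Omega$ with annihilators $a_i$. Represent $x_l$ as $i\gamma_{2l-1}\gamma_{2l}$, where the Majorana operators $\gamma_u$ are linear in the $a_i,a_i^\dagger$. Then
$$\mathbf E|F|^2=\|F\Omega\|^2=\sum_S|\langle\Omega,a_SF\Omega\rangle|^2,$$
where $a_S$ is an ordered product of distinct annihilators.

Here each $a_i$ acts on $F$ by a graded commutator. This equals $\sum_u\{a_i,\gamma_u\}\mathsf D_u$, where the anticommuting derivations $\mathsf D_u$ delete $\gamma_u$ from a monomial. The matrix $(\{a_i,\gamma_u\})$ has norm at most $\sqrt2$. Taking its exterior powers gives
$$\mathbf E|F|^2\le4^k\sum_J|\langle\Omega,(\mathsf D_JF)\Omega\rangle|^2 .$$
Let $U$ be the set of modes touched by $J$. Then $\mathsf D_JF$ is a unitary Majorana monomial on $U$ times $\partial_UF$. That monomial commutes with every $x_l$ for $l\notin U$. So the expectation equals $\mathbf E[b_J(x)\partial_UF(x)]$ for a function $|b_J|\le1$ independent of $F$.

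Each $g_{\mathbf i}$ is multilinear of degree at most $k$. With $(\mathcal Eg)_{\mathbf i,J}=\mathbf E[b_J\partial_Ug_{\mathbf i}]$ we obtain
$$\|g\|_\mu\le2^k\|\mathcal Eg\|_2.\tag{3}$$

Put $V=U\cup\operatorname{supp}\mathbf i$. To compute $\partial_Ug_{\mathbf i}(x)$, one integrates $g$ against $\pi_{x_l}$ for $l\notin V$. For $l\in V$, one integrates against a signed measure of total variation at most 1 that annihilates constants. Draw $y\sim\mu(\cdot|x)$ and expand the variables in $V$ around $y$. Only Taylor coefficients with support exactly $V$ survive, each with a factor of size at most $2^k$.

Thus $\mathcal Eg$ is the expectation of a matrix $\mathcal B(x,y)$ applied to the Taylor coefficients of $g$ at $y$. This matrix is block diagonal in $V$, with $|V|\le k$. Each block has at most $16^k$ rows and $2^k$ columns, so $\|\mathcal B\|\le C^k$. Average over $x$ given $y$, and compose with the left inverse of $\mathcal E$ provided by (3).

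(c) Each Taylor coefficient of $g^2$ is a sum of at most $4^k$ products. Cauchy–Schwarz gives $\|g^2\|_y\le2^k\|g\|_y^2$. By (b) and (a), $\|g^2\|_\mu\le C^k\|g\|_\mu^2$. Iterate. ∎

Truncating a $B$-tame function $g$ at any degree $k\ge1$ now gives
$$\|g\|_+\le C^k(\|g\|_\mu+BR^{-k}),\qquad\|g\|_{L^{2D}(\mu)}\le D^{Ck}(\|g\|_\mu+BR^{-k}).\tag{4}$$

### 3.2 The Unobservable Signs Have Logarithmic Weight

Fix $y$ and two modes $t\ne j$. Put
$$f=G_{jt},\quad v_l=G_{lt},\quad w_l=G_{jl},\quad q=ff^*,\quad I_l=f^*v_lw_l-fv_l^*w_l^* .$$
Let $q_{ab}=G_{ab}G_{ba}=-\partial_bG_{aa}$. By (1),
$$I_l^2=(\partial_lq)^2-4q\,q_{tl}\,q_{lj},\qquad\partial_l\log f=\frac{\partial_lq-I_l}{2q}.\tag{5}$$
So the diagonal of $G$ determines $f$ up to a constant and the signs of the $I_l$.

Define $M_{ab}=fG_{ab}-v_aw_b$ and $B_{lm}=q\,\partial_mI_l-I_l\,\partial_mq$. Also put $E_{lm}=fM_{ml}^*-f^*M_{lm}=f^*v_lw_m-fv_m^*w_l^*$. Direct expansion with (1) gives
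$$M_{ab}M_{bc}=M_{ac}\,\partial_bf-f\,\partial_bM_{ac},\tag{6}$$
$$B_{lm}=f^{*2}M_{lm}M_{ml}-f^2(M_{lm}M_{ml})^*=B_{ml},\tag{7}$$
$$2f^*I_lM_{lm}M_{ml}=f(\partial_l+2G_{ll})B_{lm}-2B_{lm}\,\partial_lf,\tag{8}$$
$$v_bv_c^*I_a=v_av_c^*E_{ba}-v_av_a^*E_{bc}+v_bv_a^*E_{ac}.\tag{9}$$
For (7), apply (6) to $v_lw_l/f=G_{ll}-M_{ll}/f$. For (8), use $\partial_l(M_{lm}M_{ml})=-2G_{ll}M_{lm}M_{ml}$.

Fix parameters $\kappa\gg\kappa_1\gg\kappa_2\gg\tau\gg\tau_1\gg\tau_2\gg\eta$, and assume $\|f\|_y\ge\kappa_1/2$. Choose a set of *active* modes such that $\|I_l\|_y\ge\tau/2$ inside it and $\|I_l\|_y\le2\tau$ outside. Partition it into *classes* so that every active pair with $\|B_{lm}\|_y\ge2\tau_2$ shares a class.

For active $l$, let $\mathcal N(l)$ consist of $l$ and all active $m$ with $\|B_{lm}\|_y\ge\tau$. It lies in the class of $l$. Put $\mathcal N(S)=\bigcup_{l\in S}\mathcal N(l)$. For distinct active modes, write $l\to m$ if $\|M_{lm}\|_y\ge\tau_1$.

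**Lemma 4.** *(a) If $m\in\mathcal N(l)$ and $m\neq l$, then $l\to m\to l$. (b) A closed walk of length at most 5 stays in one class. (c) Any three active modes span at least one arrow.*

*Proof.* Part (a) follows from (7).

For (b), take distinct $l,m$ on the walk. Repeated use of (6) and Lemma 1(b,c) gives $\|M_{lm}\|_y,\|M_{ml}\|_y\ge\tau_1^C$. By Lemma 1(c), the left side of (8) has norm at least $\tau_1^C$. Lemma 1(b) then gives $\|B_{lm}\|_y\ge2\tau_2$.

For (c), active modes satisfy $\|v_l\|_y\ge\tau/4$. The left side of (9) therefore has norm at least $\tau^C$. If there were no arrow, the right side would have norm at most $6\tau_1$. ∎

**Lemma 5** (Logarithmic Weight). *Suppose some $u\in[-1,1]^n$ has $|f(u)|\ge\kappa_2$ and $\|u-y\|_2^2\le C\log(1/\kappa_2)$. Then the classes $\alpha$ have costs $c_\alpha\ge0$ with*
$$\sum_\alpha\min(1,c_\alpha)\le C\log(1/\kappa_2)$$
*and the following property. If $c_\alpha\le1/36$, there are $O(1)$-tame functions $\Delta_l$ with $\|\Delta_l\|_y\le\tau^c$ such that*
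$$\sum_{l\in\alpha}\Big|\frac{I_l(z)}{q(z)}\Big|\le32c_\alpha+4\kappa_2^{-3}\sum_{l\in\alpha}|\Delta_l(z)|$$
*whenever $\|z-y\|_\infty\le7$ and $|q(z)|\ge\kappa_2$.*

*Proof.* In this proof, $G,f,v,w$ without an argument are evaluated at $u$. For an integer $i$ and $S\subseteq\alpha$, put
$$\mathrm{cost}_i(S)=\big(2^i\|v_{\mathcal N(S)}\|^2+2^{-i}\|w_{\mathcal N(\alpha\setminus S)}\|^2\big)/|f|,$$
and let $c_{\alpha,i}$ be its minimum over $S$.

*Step 1: $L:=\sum_\alpha\min(1,c_{\alpha,i})\le24$ for every $i$.* Form a network on three copies of $\alpha$. The source feeds vertex $a$ of the first copy with capacity $2^i|v_a|^2/|f|$. Vertex $b$ of the third copy feeds the sink with capacity $2^{-i}|w_b|^2/|f|$. Each middle vertex $l$ has edges of infinite capacity from $\mathcal N(l)$ in the first copy and to $\mathcal N(l)$ in the third.

The minimum cut is $c_{\alpha,i}$, so there is a flow of value $\min(1,c_{\alpha,i})$. Call the flow through the middle vertex $l$ its *mass*. Every set $S$ of active modes then satisfies
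$$2^i\|v_{\mathcal N(S)}\|^2\ge|f|\,\mathrm{mass}(S),\qquad2^{-i}\|w_{\mathcal N(S)}\|^2\ge|f|\,\mathrm{mass}(S).\tag{10}$$

Assume $L>8$, and count each mode among its own in- and out-neighbours. By Lemma 4(c), the pairs with no arrow form a triangle-free graph. By the weighted Mantel theorem, they carry at most half of the product mass of $S\times S$, for any $S$. So every $S$ of positive mass contains a mode whose out-neighbours have mass at least $\mathrm{mass}(S)/4$.

Consequently, the modes with out-neighbour mass below $L/8$ have total mass below $L/2$. The same holds for in-neighbours. Some mode $o$ therefore has both masses at least $L/8$. Let $S_1$ and $S_2$ be its out- and in-neighbours outside its class. Each has mass at least $L/8-1$.

Take $a\in\mathcal N(l)$ and $b\in\mathcal N(m)$ with $l\in S_1$ and $m\in S_2$. If $a=b$ or $a\to b$, then $o,l,a,b,m,o$ yields a closed walk contradicting Lemma 4(b). Hence $\|M_{ab}\|_y<\tau_1$, and Lemma 1(a,b) gives $|M_{ab}(u)|\le|f|/n$. On the block $\mathcal N(S_1)\times\mathcal N(S_2)$, the rank-one matrix $vw^T=fG-M$ thus has norm at most $2|f|$. By (10), its norm is at least $(L/8-1)|f|$. So $L\le24$.

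*Step 2: slicing a class.* Let $i_0=\lceil\log_2(n/\kappa_2)\rceil$. For $|i|<i_0$, let $S^i$ attain $c_{\alpha,i}$. Put $S^{-i_0}=\alpha$ and $S^{i_0}=\emptyset$, each of cost at most $1/n$. Define $c_\alpha=\sum_{|i|\le i_0}\mathrm{cost}_i(S^i)$. Step 1 gives the asserted bound on the total.

The sets $S^i\setminus S^{i+1}$ cover $\alpha$. For $E=\mathcal N(S^i\setminus S^{i+1})$ we have
$$\ell_i:=\|v_E\|\|w_E\|/|f|\le\mathrm{cost}_i(S^i)+\mathrm{cost}_{i+1}(S^{i+1}).$$
Let $z^E$ equal $z$ on $E$ and $u$ elsewhere, and let $H=\mathrm{diag}(z_l-u_l)_{l\in E}$. Then $\|H\|\le9$. The resolvent identity gives
$$v_E(z^E)=(I+G_{EE}H)^{-1}v_E,\qquad f(z^E)=f-w_E^THv_E(z^E),$$
and similarly for $w$. Since $u$ is real, the starred quantities obey the same bounds. If $c_\alpha\le1/36$, it follows that
$$|q(z^E)|\ge\kappa_2^2/4,\qquad\sum_{l\in E}|I_l(z^E)/q(z^E)|\le16\ell_i.\tag{11}$$

*Step 3: moving the remaining coordinates.* Assign each $l\in\alpha$ to one slice containing it, with the corresponding set $E$. Put $\Delta_l(z)=I_l(z)q(z^E)-q(z)I_l(z^E)$.

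For $m\notin E$ we have $\|B_{lm}\|_y\le\tau^c$. If $m$ is active, this holds because $\mathcal N(l)\subseteq E$. Otherwise it follows from $B_{lm}=B_{ml}$ and $\|I_m\|_y\le2\tau$.

Draw $z$ from $T_y$ and consider the line $z^E+s(z-z^E)$. Along it,
$$\frac d{ds}\frac{I_l}{q}=q^{-2}\sum_{m\notin E}(z_m-u_m)B_{lm}.$$
Its points are admissible with $\|h\|_2^2=O(\log(1/\kappa_2))$. By Lemma 1, with probability $1-\tau^c$ the sum is at most $\tau^c$ for all $|s|\le3$.

Integrate along a keyhole for $q$, which Lemma 2 and (11) provide. This gives $|I_l(s)q(0)-q(s)I_l(0)|\le\tau^c$ on its circle, and hence at $s=1$ by the maximum principle. Therefore $\|\Delta_l\|_y\le\tau^c$. Summing (11) over the slices finishes the proof. ∎

### 3.3 Local Dictionaries

**Lemma 6.** *Suppose we can efficiently evaluate holomorphic functions $\hat G_l$ with $\|\hat G_l-G_{ll}\|_+\le\eta$, together with their derivatives. Given $t,j,y$, a randomized $\mathrm{poly}(1/\kappa)$-time algorithm outputs efficiently evaluable functions $\Psi_1,\dots,\Psi_d$ on $T_y$, with $d,|\Psi_i|\le\kappa^{-C}$. With probability $1-\kappa^2$ over $y\sim\mu$ and its coins,*
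$$\Big\|G_{jt}-\sum_ib_i\Psi_i\Big\|_y\le\kappa\quad\text{for some }|b_i|\le1.$$

*Proof.* For $t=j$, output $\hat G_t$ clipped to the unit disc. Let $t\ne j$.

By (5) and Lemma 1(a), we can evaluate $q$, $\partial_lq$ and $I_l^2$ within $\eta^c$ along the random lines below, except with probability $\eta^c$. Base points are drawn from $T_y$ conditioned on events of probability at least $\kappa_1^C$ or $\tau^C$. This increases failure probabilities by at most the reciprocal factor.

*Small entries.* Estimate $\|q\|_y$. If the estimate is below $\kappa_1$, then $\|f\|_y\le\kappa$ by Lemma 1(c), and we output the zero function. Otherwise $\|f\|_y\ge\|q\|_y\ge\kappa_1/2$.

The probability that we reach the second case without a point $u$ as in Lemma 5 is at most $\kappa_1$. To see this, condition on $x$. If $\mathbf E[|f|^2|x]\le2\kappa_2$, the conditional form of (4) and Markov's inequality show that $\|f\|_y\ge\kappa_1/2$ has probability at most $\kappa_1$. Otherwise $\{|f|\ge\kappa_2\}$ has conditional probability at least $\kappa_2$. The law $\mu(\cdot|x)$ is an 8-Lipschitz image of the uniform law on $[0,1]^n$. By Gaussian concentration, all but a $\kappa_2$ fraction of the points $y$ then lie within $C\sqrt{\log(1/\kappa_2)}$ of that set. The algorithm need not find $u$.

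*Square roots.* Determine the active modes by estimating $\|I_l\|_y^2=\mathbf E|I_l^2|$. For each active $l$, fix a base point where $|I_l^2|\ge\tau^2/16$, and choose a square root there. This choice corresponds to an unknown sign $\sigma_l$.

To evaluate $\sigma_lI_l$ at a target, take the line through the base point at $s=0$ and the target at $s=1$. Continue the square root along a keyhole for $I_l^2$ and apply Cauchy's formula. For admissible targets with $h=0$ and $\|\xi\|_\infty\le9$, this is accurate to $\eta^c$ with probability $1-\eta^c$. Further use of Cauchy's formula gives the derivatives of $\sigma_lI_l$ on $T_y$. It also gives its values for $|s|\le3$ on lines through two points of $T_y$.

*Classes.* We can now evaluate both $\sigma_lB_{lm}$ and $\sigma_mB_{lm}$, by (7). Join $l$ and $m$ if the estimated norm is at least $\tau_2$, and read off $\sigma_l\sigma_m$. Take the connected components as classes. After changing some square roots, one unknown sign $\sigma_\alpha$ remains per class.

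*Integration.* Fix a base point $\zeta^\circ$ with $|q(\zeta^\circ)|\ge\kappa_1/4$. For $\zeta\in T_y$, let $z(s)=\zeta^\circ+s(\zeta-\zeta^\circ)$, and find a keyhole on which $|q|\ge\kappa_2$. Along it compute
$$\Phi_0(s)=\int_0^s\frac{dq}{2q},\qquad\Phi_\alpha(s)=-\int_0^s\sum_{l\in\alpha}\frac{\sigma_\alpha I_l\,dz_l}{2q}.$$
By Lemma 1, inactive modes contribute at most $\tau^c$ to the integral of (5), except with probability $\tau^c$. Outside that event, Cauchy's formula gives
$$f(\zeta)=\frac{f(\zeta^\circ)}{2\pi i}\oint\exp\Big(\Phi_0+\sum_\alpha\sigma_\alpha\Phi_\alpha\Big)\frac{ds}{s-1}+O(\tau^c).\tag{12}$$

*Weights.* Draw $\lceil1/\kappa_1\rceil$ points $\zeta$. Let $\omega_\alpha$ be $1/n$ plus the largest value of $|\Phi_\alpha|$ on their keyholes. By Lemma 5, and Lemma 1 applied to the $\Delta_l$, with probability $1-\tau^c$ we have
$$\sum_\alpha\min(1,\omega_\alpha)\le C\log(1/\kappa_2).$$
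By exchangeability, a fresh $\zeta$ violates one of the bounds $|\Phi_\alpha|\le\omega_\alpha$ with probability at most $n\kappa_1$.

*The dictionary.* Call $\alpha$ *heavy* if $\omega_\alpha>1$, and *light* otherwise. The heavy classes have at most $\kappa_2^{-C}$ sign patterns, and we enumerate them. For the light classes we use Maurey's sampling argument [Pis81]. With $\Lambda=\sum_{\rm light}\omega_\alpha$ and independent $n_\alpha\sim\mathrm{Poisson}(\omega_\alpha)$,
$$\exp\Big(\sum_{\rm light}\sigma_\alpha\Phi_\alpha\Big)=e^\Lambda\,\mathbf E\Big[\prod\sigma_\alpha^{n_\alpha}\prod(\Phi_\alpha/\omega_\alpha)^{n_\alpha}\Big].$$
Draw $N$ such vectors $(n_\alpha)$. For each of them and each heavy pattern, output
$$\Psi(\zeta)=\frac{e^\Lambda}{2\pi i}\oint\exp\Big(\Phi_0+\sum_{\rm heavy}\sigma_\alpha\Phi_\alpha\Big)\prod_{\rm light}\Big(\frac{\Phi_\alpha}{\omega_\alpha}\Big)^{n_\alpha}\frac{ds}{s-1}.$$
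Set $\Psi(\zeta)=0$ if a subroutine finds no keyhole, a weight bound is violated, or the exponential exceeds $8e^\Lambda/\kappa_1$ in modulus. For the true pattern the last case is confined to the failure events above, because $|f|\le1$ and $|f(\zeta^\circ)|\ge\kappa_1/4$.

All outputs are bounded by $\kappa_2^{-C}$. Use the true heavy pattern with coefficients $f(\zeta^\circ)\prod\sigma_\alpha^{n_\alpha}/N$. By (12), the expected squared error is at most $\kappa_2^{-C}(1/N+\tau^c)+n\kappa_1$. Take $N=\kappa_2^{-C'}$ with $C'$ large, and apply Markov's inequality. ∎

### 3.4 Learning from Soft Samples

Fix an accuracy $\theta$. A *model of error $\varepsilon$* is a list of at most $\theta^{-C_1}$ explicitly given 1-tame functions with the following property. Every $G_{ab}$ is within $\varepsilon$ in $L^2(\mu)$ of a linear combination with coefficients at most $\theta^{-C_1}$. The coefficients need not be known.

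**Lemma 7** (Compression). *There are absolute constants $C_1,C_2$ for which the following holds. Suppose we are given:*

- *a list $\psi$ of $\mathrm{poly}(1/\theta)$ efficiently evaluable, $\mathrm{poly}(1/\theta)$-tame functions, such that every $G_{ab}$ is within $\theta^{C_2}$ in $\|\cdot\|_+$ of a combination with $\mathrm{poly}(1/\theta)$-bounded coefficients;*
- *explicit such combinations $\hat G_l$ for the diagonal entries.*

*Then a model of error $\theta$ can be computed from samples of $\mu$ in time $\mathrm{poly}(1/\theta)$. Its description does not refer to $\psi$.*

*Proof.* Put $\kappa=\theta^3$ and choose $C_2$ so large that Lemma 6 applies. Pad its dictionaries to a common size $d$. Averaging over $y$ and the coins, define the quadratic forms
$$Q_{jt}(g)=\mathbf E\min_b\Big(\big\|g-\textstyle\sum_ib_i\Psi_i\big\|_y^2+\kappa^2\|b\|_2^2/d\Big).$$
Then $Q_{jt}(g)\le\|g\|_+^2$ and $Q_{jt}(G_{jt})\le3\kappa^2$. Their matrices on $\psi$ can be estimated by sampling. For vector-valued $g$, we sum over coordinates.

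*A semidefinite relaxation.* Fix $t$. The column $v=Ge_t$ satisfies $v=A(e_t-Zv)$. We relax this equation by the lurking isometry method of realization theory [AM02].

Give each mode $l$ a Hilbert space $\mathcal H_l$. The unknowns are:

- a vector $\mathbf e\in\mathcal H_t$ of norm at most 1;
- $\mathcal H_l$-valued combinations $\mathbf v_l$ of the $\psi_i$;
- $\mathcal H_l$-valued combinations $\mathbf r_l$ of the extended list $(1,\psi_i,z_m\psi_i)$.

Let $\mathsf V$ and $\mathsf U$ be the coefficient matrices of $\mathbf v-\mathbf r$ and $\mathbf e-Z\mathbf v$ in the extended list. Besides polynomial bounds on the coefficients, we require
$$\mathsf V^\dagger\mathsf V\preceq(2R)^{-2}\mathsf U^\dagger\mathsf U,\qquad\|\mathbf r\|_+\le\beta,\qquad Q_{jt}(\mathbf v_j)\le4\kappa^2\ \text{ for all }j.$$
Here $\beta=\kappa/d'$, with $d'=\kappa^{-C}$ fixed below. These are linear matrix inequalities in the Gram matrices of the coefficient vectors. If $C_2$ is large, they hold for $\mathcal H_l=\mathbb C$, the promised approximation $\mathbf v$ of $Ge_t$, and $\mathbf r=\mathbf v-A(e_t-Z\mathbf v)$.

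At any feasible point we can compute a matrix $\mathbf A$ with $\mathsf V=\mathbf A\mathsf U$ and $\|\mathbf A\|\le1/(2R)$. The function
$$\mathbf g(z)=(I+\mathbf AZ)^{-1}\mathbf{Ae}$$
is 1-tame. Moreover $\mathbf v-\mathbf g=(I+\mathbf AZ)^{-1}\mathbf r$, so $\|\mathbf v-\mathbf g\|_+\le2\beta$.

*Every feasible point has low approximate rank.* Regard a vector-valued function as a matrix indexed by points and coordinates. Let $\mathbf p_y$ be the projection of $\mathbf g_j|_{T_y}$ onto the span of the dictionary. Its nuclear norm is at most $\sqrt d$, and $\mathbf E\|\mathbf g_j-\mathbf p_y\|_y^2=O(\kappa^2)$.

Truncate $\mathbf g_j$ at the least degree $k$ with $(2/R_0)^k\le\kappa$. Since $R_0$ is large, the factor $C^k$ of Lemma 3(b) is at most $\kappa^{-1/2}$. That lemma gives
$$\|\mathbf g_j-\mathbf E\,\mathcal R_y\mathbf p_y\|_\mu=O(\sqrt\kappa).$$
By convexity, $\mathbf E\,\mathcal R_y\mathbf p_y$ has nuclear norm at most $\sqrt{d/\kappa}$. It is therefore within $\sqrt\kappa$ of a function of rank $d'=\lceil d/\kappa^2\rceil$.

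Let $\Gamma$ be the operator on $L^2(\mu)$ obtained by summing $|g\rangle\langle g|$ over the coordinates $g$ of $\mathbf v_j$. We have shown that its eigenvalues beyond the first $d'$ sum to $O(\kappa)$.

*One feasible point captures the truth.* For each $j$, maximize the concave function $\log\det(I+\Gamma/\beta)$ over the feasible set, as in optimal design [KW60]. Let $g$ be the promised approximation of $G_{jt}$. Since $|g\rangle\langle g|$ comes from a feasible point, first-order optimality gives
$$\beta\langle g,(\Gamma+\beta)^{-1}g\rangle\le\beta\operatorname{tr}\big(\Gamma(\Gamma+\beta)^{-1}\big)\le\beta d'+O(\kappa)=O(\kappa).$$
The left side equals $\min_\xi\big(\|g-\langle\xi,\mathbf v_j\rangle\|_\mu^2+\beta\|\xi\|^2\big)$. So some $\xi$ with $\|\xi\|^2=O(d')$ achieves error $O(\sqrt\kappa)$.

Project $\xi$ onto the singular vectors $\xi_i$ of $\mathbf v_j$ whose squared singular value is at least $\beta$. There are $O(1/\beta)$ of them. Then replace $\mathbf v_j$ by $\mathbf g_j$. Both changes cost $O(\sqrt\kappa)$. The functions $\langle\xi_i,\mathbf g_j\rangle$, collected over all $t$ and $j$, form the model.

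Finally, the constraints involving sampled matrices hold with slack at the true point, so inverse polynomial estimation errors are harmless. The bounded convex programs can be solved to exponential accuracy by the ellipsoid method. Any remaining violation of the first constraint is absorbed into $\mathbf r$. ∎

**Lemma 8** (Refinement). *If $R$ is a sufficiently large constant, the input of Lemma 7 can be computed from a model of error $3\theta$ and samples of $\mu$ in time $\mathrm{poly}(1/\theta)$.*

*Proof.* Let $D\ge5C_2$ be a constant power of two. Let $\psi$ list all products of at most $D$ model functions and at most $2D$ coordinates $z_l$. Let $\tilde G$ be the unknown approximation of $G$ in the model. Since $(I+AZ)^{-1}=I-GZ$,
$$S:=I-(I-\tilde GZ)(I+AZ)=(\tilde G-G)Z(I+AZ),$$
$$G':=\sum_{i<D}S^i(I-\tilde GZ)A=(I-S^D)G.$$
The defining expressions show that the entries of $G'$ are combinations of $\psi$ with coefficients at most $\theta^{-CD}$.

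The entries of $\tilde G-G$ are $\theta^{-C}$-tame. Apply (4) with $k=\lceil C\log(1/\theta)/\log R\rceil$. If $R$ is large in terms of $D$, their $L^{2D}(\mu)$ norms are at most $\theta^{3/4}$. Hence
$$\|G'_{ab}-G_{ab}\|_\mu\le(2n^2\theta^{3/4})^D\le\theta^{D/2}.$$
By (2), least squares with the same coefficient bound finds $\hat G_l$ with $\|\hat G_l-G_{ll}\|_\mu\le2\theta^{D/2}$.

All these errors are $\theta^{-CD}$-tame. Apply (4) again with $k=\lceil CD\log(1/\theta)/\log R\rceil$. For large $R$, this bounds their $\|\cdot\|_+$ norms by $\theta^{D/5}\le\theta^{C_2}$. The constants are chosen in the order $C_1,C_2$, then $D$, then $R$, so there is no circularity. ∎

**Lemma 9.** *Given samples of $\mu_{sA,\lambda}$ for chosen $s\in[0,1]$, one can compute functions within $\theta$ of all $G_{ll}$ in $L^2(\mu)$, in time $\mathrm{poly}(1/\theta)$ and with probability $1-\theta$.*

*Proof.* Increase $s$ from 0 to 1 in steps of at most $\theta$. At $s=0$ the empty list is a model. One step changes $G$ by at most $\theta$ and multiplies the density by at most $(1+\theta)^n\le2$. A model of error $\theta$ thus becomes a model of error $3\theta$. Lemmas 8 and 7 restore error $\theta$, with size bounds that do not depend on the step. Output the functions $\hat G_l$ of the last step. Hoeffding's inequality and a union bound control all estimates. ∎

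### 3.5 Efficient Learning from Samples

We now drop the assumption that $\|A\|$ is small.

**Corollary 2** (Formal version of Informal Theorem 1). *For every $\rho\in(0,1)$ there is a constant $C_\rho$ with the following property. Given samples of $P_A$, for any Hermitian $A$ with $\|A\|\le\rho$, an algorithm running in time $(2n/\epsilon\delta)^{C_\rho}$ outputs a generator and an evaluator for a distribution $Q$. With probability $1-\delta$ it satisfies $d_{\rm TV}(P_A,Q)\le\epsilon$.*

*In particular, this covers all number-conserving Gaussian states under readout noise $p\in(0,1/2)$, with $\rho=1-2p$. It also covers Gibbs states with kernel $(I+e^{H})^{-1}$ and $\|H\|\le b$, with $\rho=\tanh(b/2)$.*

*Proof.* For $x\in\{\pm1\}^n$ and $s\in[0,1]$, draw the $z_l$ independently from $(1+sx_lz)\nu_s(dz)$. Define
$$F_x(s)=\mathbf E\,G_{nn}(sz)=\sum_{i\ge0}(-s)^i\,\mathbf E\,[A(ZA)^i]_{nn}.$$
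At $s=1$ we have $z=x$. By (1), $F_x(1)=G_{nn}(x)$ satisfies
$$1-x_nF_x(1)=\frac1{2P_A(x_n|x_1,\dots,x_{n-1})}.\tag{13}$$

Every moment of $z_l$ is a polynomial of degree at most 2 in $s$. The $i$-th term of the series is therefore a polynomial of degree at most $3i$, bounded by $\rho^i$ on $[0,1]$. By Bernstein's inequality, $F_x$ is holomorphic and bounded by $1/(1-\sqrt\rho)$ on the Bernstein ellipse of $[0,1]$ with parameter $\rho^{-1/6}$. Its Chebyshev coefficients are thus $O_\rho(\rho^{i/6})$.

Let $J=[1/(4R),1/(2R)]$. For $s\in J$ and $x\sim P_A$, the vector $z$ has law $\mu_{sA,s}$. Also, $sG(sz)$ is the Green's function of $sA$. Run Lemma 9 for each $s$ in a grid of spacing $\varepsilon_1$ in $J$, with $\theta=\varepsilon_1^{10}$. Average the clipped outputs over $z$, using polynomially many random seeds fixed once and for all. By Markov's and Hoeffding's inequalities, this gives all grid values of $F_x$ within $\varepsilon_1$, for all but an $\varepsilon_1$ fraction of $x\sim P_A$.

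By linear programming, find a polynomial of degree $O_\rho(\log(1/\varepsilon_1))$ that matches these values within $2\varepsilon_1$ and obeys the same coefficient bounds. The truncation of $F_x$ shows that one exists. Its difference from $F_x$ is $O_\rho(1)$ on a smaller ellipse, and hence $O_\rho(\varepsilon_1)$ on all of $J$. By the two-constants theorem, the difference at $s=1$ is $O_\rho(\varepsilon_1^{a})$ for some $a=a(\rho)>0$.

The right side of (13) is at least $1/2$. So we obtain the conditional probability of $x_n=1$ with mean error $O_\rho(\varepsilon_1^a)$. Here we use that this probability is bounded below, by (13) and $|G_{nn}(x)|\le\rho/(1-\rho)$. Clip the estimate to $[0,1]$, and use $1/2$ if the linear program is infeasible.

Each prefix of $x$ has the law $P_{A'}$ for a principal submatrix $A'$, so the procedure applies to every conditional probability. Let $Q$ be the product of the estimated conditionals. It can be sampled and evaluated, and $d_{\rm TV}(P_A,Q)=O_\rho(n\varepsilon_1^a)$. Take $\varepsilon_1$ to be a large enough power of $\epsilon\delta/2n$. ∎

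### 3.6 Hardness without Number Conservation

We use the following result of [Nie23]. For $s\in\mathbb F_2^n$, let $\mathsf M_s$ be the law of $(x,\;s\cdot x,\;s\cdot x+\sum_lx_l)$ for uniform $x\in\mathbb F_2^n$. Then $\mathsf M_s$ is the output distribution of a matchgate circuit of linear depth.

**Conjecture 1** (Subexponential LPN). For every constant $C$ and all large $d$, LPN samples of dimension $d$ and noise rate $p$ cannot be distinguished from uniform in time $2^{C\sqrt d}$ with advantage $2^{-C\sqrt d}$.

For comparison, the algorithm of [BKW03] takes time $2^{O(d/\log d)}$.

**Corollary 3** (Formal version of Informal Theorem 2). *Fix $p\in(0,1/2)$. There is $\epsilon=n^{-O(1)}$ such that learning matchgate distributions with readout noise $p$ to error $\epsilon$ requires $n^{\Omega(\log n)}$ statistical queries of inverse polynomial tolerance. Under Conjecture 1, no polynomial-time algorithm learns an evaluator to this error from samples.*

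*Proof.* Let $s$ have weight $k=\lfloor\log_2n\rfloor$, and put $b=(1-2p)^{k+1}$. Up to error $2^{-\Omega(n)}$, the noisy version of $\mathsf M_s$ consists of a uniform $x$, a label equal to $s\cdot x$ with probability $(1+b)/2$, and an independent uniform bit. Different $s$ give distributions at distance $b/2-2^{-\Omega(n)}$. Put $\epsilon=b/10$.

As in [BFJ+94], answer every query with its mean under the uniform distribution. By Parseval's identity, an answer of tolerance $\tau$ is invalid for at most $4/\tau^2$ secrets. Hence $\Omega(\tau^2\binom nk)$ queries are needed.

The second claim uses a reduction in the style of [DKL09, YZ16]. Let $d=\lfloor k^2/3\rfloor$ and draw $W\in\mathbb F_2^{d\times n}$ uniformly. Map each LPN sample $(a,\,a\cdot u+e)$ to $(W^Ta+e',\,a\cdot u+e)$, where $e'$ is fresh noise of rate $p$, and append a uniform bit. By the leftover hash lemma we may assume $u=Ws$ for a uniform $s$ of weight $k$.

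With overwhelming probability, the $k$ columns selected by $s$ are independent. Those $k$ coordinates and the label then have exactly the required joint law. Given them, the remaining coordinates are LPN samples for the unused $d-k$ dimensions of $a$, up to known shifts. A hybrid argument over the samples replaces them by uniform bits.

So a polynomial-time learner cannot tell our samples from noisy samples of $\mathsf M_s$. Choosing the label that its evaluator finds more likely succeeds with probability at least $1/2+b/2-2\epsilon-o(b)$. For uniform labels the success probability is $1/2$. This distinguishes LPN from uniform in time $\mathrm{poly}(n)=2^{O(\sqrt d)}$. ∎

## 4 Conclusion and Discussion

With constant readout noise, the occupation basis suffices to learn every number-conserving free fermion distribution in polynomial time (Corollary 2). Without conservation, a superpolynomial barrier survives the same noise (Corollary 3). Any hard family for the noiseless problem of Aaronson and Grewal must therefore become easy under an arbitrarily small constant detector error.

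Two questions remain. First, our exponent is large and diverges as the noise vanishes, because the extrapolation in Section 3.5 needs $\|A\|<1$. We obtain no polynomial bound for noiseless Slater determinants. Second, the hypothesis is a circuit and not a fermionic state. It would be useful to know which physical properties of the underlying state can be read off from it.
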